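# Transportation on surfaces via a Green energy formula

Claude

*Autonomous unpublished manuscript*

> Let $M$ be a connected, compact and smooth Riemannian manifold without boundary, of dimension $n\ge2$, and let $E(\mu)$ be the Green energy of a probability measure $\mu$ relative to normalized volume. On the sphere $\mathbf S^2$ we take the cost $-2\log\cos(d/2)$, which is the Green's function with its pole moved to the antipode. We prove an exact formula for the optimal cost between two measures of finite energy. It shows that this cost is at most $\frac12E(\mu)+\frac12E(\nu)$, and it determines the cases of equality, which form an infinite-dimensional family. The same inequality holds for all $\mu,\nu$ on $M$ if and only if $M$ is a surface of curvature at least $1$. Likewise, $W_2(\mu,\nu)^2\le 2E(\mu)+2E(\nu)$ holds for all $\mu,\nu$ if and only if $M$ is a surface of nonnegative curvature, and then the constant $2$ is sharp.

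*Key words:* Wasserstein metric; Green's function; logarithmic energy; curvature

2020 *Mathematics subject classification:* 49Q22, 60E15, 31A15, 53C21

## 1. The Green's function as a cost on the sphere

The Green's function gives two ways to compare probability measures: it defines an energy, and it can serve as a transportation cost. This paper relates the two. Throughout, $M$ is a connected, compact and $C^\infty$ Riemannian manifold without boundary, with distance $d$ and normalized volume $m$. We write $\|\cdot\|$ for the norm of $L^2(m)$.

**Definition.** Let $c_0(r)=r^2/4$. For $\kappa>0$ let
$$c_\kappa(r)=-\frac2\kappa\log\cos\frac{\sqrt\kappa\,r}{2}\qquad(0\le r<\pi/\sqrt\kappa),$$
and let $c_\kappa(r)=\infty$ for larger $r$. For probability measures $\mu,\nu$ on $M$, put
$$\mathcal T_\kappa(\mu,\nu)=\min_\gamma\iint c_\kappa(d(x,y))\,\gamma(dx\,dy),\tag{1.1}$$
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. In terms of the Wasserstein distance, $4\mathcal T_\kappa\ge4\mathcal T_0=W_2^2$.

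**Definition.** The potential $u_\mu$ is the distribution of mean zero such that $\mu=(1-\Delta u_\mu)m$. The Green energy is $E(\mu)=\|\nabla u_\mu\|^2$ if $u_\mu\in H^1$, and is infinite otherwise. On $\mathbf S^2$ it is the logarithmic energy
$$E(\mu)=\iint g(x,y)\,\mu(dx)\mu(dy),\qquad g(x,y)=-\log\frac{1-x\cdot y}{2}-1.\tag{1.2}$$

Blower [3, Proposition 1.1] bounds $W_1(\mu,\nu)$ on $\mathbf S^2$ by $\int|\nabla(u_\mu-u_\nu)|\,dm$. By the Cauchy–Schwarz inequality, this gives
$$W_1(\mu,\nu)^2\le2E(\mu)+2E(\nu).\tag{1.3}$$
He remarks that the Green's function is related to a cost function, and then treats $W_2$ by means of a formula for the entropy. The relation in question is $c_1(d(x,y))=g(x,-y)+1$. We ask whether the energy controls transportation for this cost. Specifically, can (1.3) be strengthened, with the same constant, to
$$2\,\mathcal T_\kappa(\mu,\nu)\le E(\mu)+E(\nu)\,?\tag{1.4}$$
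In this section we prove (1.4) on $\mathbf S^2$ with $\kappa=1$, and compute the difference between its two sides. In section two we show that, for $\kappa\ge0$ and $n\ge2$, the inequality characterizes the surfaces of curvature at least $\kappa$.

The closest earlier estimate is Peyre's inequality $W_2(\mu,m)^2\le4E(\mu)$ from [11], which holds on every $M$ and gives $W_2(\mu,\nu)^2\le8E(\mu)+8E(\nu)$. Related bounds for Coulomb and Green energies appear in [5] and [13]. One cannot reach (1.4) by passing through $m$ in this way, because $W_2(\mu,m)^2\le E(\mu)$ is false. Indeed, on a flat torus, sweeping the area of a small disc onto its boundary circle produces $\mu$ with $W_2(\mu,m)^2=\frac43E(\mu)$.

The cost $c_1$ on the sphere is that of the reflector antenna problem; see [15], [7] and [10]. Inequalities with a logarithmic cost and two entropies, for symmetric measures on spheres, are obtained in [6] from the Blaschke–Santaló inequality.

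**Definition.** Write $c=c_\kappa$. For continuous $\psi:M\to\mathbf R$, let
$$\psi^c(x)=\min_y\{c(d(x,y))-\psi(y)\}.$$
We call $(\varphi,\psi)$ a conjugate pair if $\varphi=\psi^c$ and $\psi=\varphi^c$. For Lipschitz $\varphi$, let
$$J(\varphi)=\int\Bigl(\varphi+\frac12|\nabla\varphi|^2\Bigr)dm.$$

If $E(\mu)<\infty$, then $\int\varphi\,d\mu=\int(\varphi+\nabla\varphi\cdot\nabla u_\mu)\,dm$ for smooth $\varphi$, and hence for Lipschitz $\varphi$. Completing the square gives
$$\int\varphi\,d\mu=J(\varphi)+\frac12E(\mu)-\frac12\|\nabla(\varphi-u_\mu)\|^2.\tag{1.5}$$
We combine this with the following standard form of duality; compare [7].

**Lemma 1.1.** *Conjugate pairs are Lipschitz, and*
$$\mathcal T_\kappa(\mu,\nu)=\sup\Bigl\{\int\varphi\,d\mu+\int\psi\,d\nu:\ (\varphi,\psi)\text{ a conjugate pair}\Bigr\}.\tag{1.6}$$
*The supremum is attained if $c(\operatorname{diam}M)<\infty$. It is also attained if $M=\mathbf S^2$, $\kappa=1$ and $\mu,\nu$ have no atoms.*

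*Proof.* The minimum defining $\psi^c$ is unchanged when $c$ is replaced by $\min(c,1+\operatorname{osc}\psi)$. Hence $\psi^c$ is Lipschitz, with a constant controlled by $\operatorname{osc}\psi$. By Kantorovich's theorem [14, Theorem 5.10(i)], $\mathcal T_\kappa(\mu,\nu)$ is the supremum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over continuous pairs with $\varphi(x)+\psi(y)\le c(d(x,y))$. Replacing such a pair by $(\psi^c,\psi^{cc})$ gives (1.6).

A conjugate pair has $\min\varphi=-\max\psi$ and $\min\psi=-\max\varphi$. After adding opposite constants, we may suppose that $\varphi$ has range $[0,\rho]$ and $\psi$ has range $[-\rho,0]$. Choose $x_0,y_0$ with $\varphi(x_0)=\rho$ and $\psi(y_0)=0$. Then
$$\varphi\le\min\{c(d(\cdot,y_0)),\rho\},\qquad \psi\le\min\{c(d(x_0,\cdot)),\rho\}-\rho.$$
In the first case, $\rho\le c(\operatorname{diam}M)$. In the second, choose $\delta>0$ such that every cap of radius $\delta$ has mass at most $1/4$ for both measures. Then
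$$\int\varphi\,d\mu+\int\psi\,d\nu\le2c(\pi-\delta)-\rho/2.$$
In both cases $\rho$ is bounded along a maximizing sequence. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence, whose limit is a conjugate pair. ∎

For the rest of this section, $M=\mathbf S^2$ and $\kappa=1$, so
$$e^{-c(d(x,y))}=\frac{1+x\cdot y}{2}.$$
Here $J$ is the Liouville action, which occurs in Onofri's inequality [4] and in the theory of renormalized volume [9]. The main step is to show that conjugation reverses its sign.

Let $\mathcal C$ be the set of continuous $F:\mathbf S^2\to(0,\infty)$ with the following property: for each $x$ there is an affine function $A(p)=\alpha+\beta\cdot p$ such that $0\le A\le F$ on $\mathbf S^2$ and $A(x)=F(x)$.

**Lemma 1.2.** (i) *A continuous function $\varphi$ on $\mathbf S^2$ belongs to a conjugate pair if and only if $e^{-\varphi}\in\mathcal C$. In that case $\mu_\varphi=(1-\Delta\varphi)m$ is a probability measure.*

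(ii) *Every conjugate pair on $\mathbf S^2$ satisfies*
$$J(\varphi)+J(\psi)=0.\tag{1.7}$$

*Proof.* (i) If $\varphi=\psi^c$, then $e^{-\varphi(p)}=\max_ye^{\psi(y)}(1+y\cdot p)/2$, so $e^{-\varphi}\in\mathcal C$.

Conversely, let $F=e^{-\varphi}\in\mathcal C$ and let $A$ touch $F$ at $x$. Since $A\ge0$, we have $\alpha\ge|\beta|$. Put
$$\lambda=\frac{\alpha^2-|\beta|^2}{2A(x)}\ge0,$$
so that $(\alpha-\lambda)^2=|\beta+\lambda x|^2$. The function $A(p)-\lambda(1-x\cdot p)$ is positive at $x$, so it equals $k(1+y\cdot p)/2$ for some $k>0$ and some unit vector $y\ne-x$. Therefore
$$c(d(p,y))-\varphi(p)\ge\log\bigl(k+\lambda(1-x\cdot p)\bigr)\qquad(p\in\mathbf S^2),\tag{1.8}$$
with equality at $p=x$. It follows that $\varphi^c(y)=\log k$ and $\varphi^{cc}(x)=\varphi(x)$.

Also, $\varphi$ is touched from above at $x$ by $c(d(\cdot,y))-\log k$, which is smooth near $x$ and has Laplacian $1$. Since $x$ is arbitrary, $\Delta\varphi\le1$ in the sense of distributions. Thus $\mu_\varphi$ is a positive measure, and its mass is $1$.

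(ii) If $\varphi_1,\varphi_2$ are as in (i), then
$$\|\nabla(\varphi_1-\varphi_2)\|^2=\int(\varphi_1-\varphi_2)\,d(\mu_{\varphi_1}-\mu_{\varphi_2})\le2\sup|\varphi_1-\varphi_2|.$$
Conjugation does not increase uniform distances. Hence $J(\varphi)+J(\varphi^c)$ is continuous under uniform convergence of such functions.

The set $\mathcal C$ is a rotation invariant convex cone. It contains its strictly positive uniform limits, because the touching affine functions stay in a compact set. By averaging $F=e^{-\varphi}$ against a smooth approximate identity on $SO(3)$, we may therefore assume that $F$ is smooth.

For $s>0$, let $\varphi_s=-\log(F+s)$ and $\psi_s=\varphi_s^c$. Then $\varphi_s\to\varphi$ uniformly as $s\to0$, and $\varphi_s+\log s\to0$ uniformly as $s\to\infty$. So it suffices to show that $J(\varphi_s)+J(\psi_s)$ does not depend on $s$.

The function $F+s$ is touched by the strictly positive affine functions $A+s$, so (1.8) holds for $\varphi_s$ with $\lambda>0$. Thus $x$ is the only minimum point of $c(d(\cdot,y))-\varphi_s$, and it is nondegenerate. The condition $\nabla_xc(d(x,y))=\nabla\varphi_s(x)$ gives $|\nabla\varphi_s(x)|=\tan(d(x,y)/2)$ and
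$$y=T_s(x)=\frac{(1-|\nabla\varphi_s(x)|^2)\,x-2\nabla\varphi_s(x)}{1+|\nabla\varphi_s(x)|^2}.\tag{1.9}$$

The map $T_s$ is injective since the minimum point is unique. Differentiating the first-order condition shows that a vector in the kernel of $DT_s(x)$ lies in the kernel of the Hessian at that minimum, so it is zero. Hence $T_s$ is a diffeomorphism of $\mathbf S^2$, and $\psi_s(y)$ is smooth in $(s,y)$. Since $\varphi_s(x)+\psi_s(y)\le c(d(x,y))$, with equality at $y=T_s(x)$, we have
$$(\partial_s\psi_s)(T_s(x))=-\partial_s\varphi_s(x).\tag{1.10}$$

Next we show that $T_s$ pushes $\mu_{\varphi_s}$ forward to $\mu_{\psi_s}$. Near a point $(x,y)$ of the graph of $T_s$, let $z$ and $w$ be the complex stereographic coordinates of $x$ and $-y$, taken from a pole different from both. With $q(z)=\log(1+|z|^2)$, we have
$$c(d(x,y))=q(z)+q(w)-\log|z-w|^2.\tag{1.11}$$
The functions $U(z)=q(z)-\varphi_s(x)$ and $V(w)=q(w)-\psi_s(y)$ satisfy $U(z)+V(w)\ge\log|z-w|^2$, with equality on the graph. Hence on the graph
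$$U_z\,dz+V_w\,dw=\frac{dz-dw}{z-w}.$$
The form on the right is closed, so on the graph
$$U_{z\bar z}\,d\bar z\wedge dz=-V_{w\bar w}\,d\bar w\wedge dw.$$
Now $U_{z\bar z}=(1-\Delta\varphi_s)(1+|z|^2)^{-2}$ is $\pi$ times the density of $\mu_{\varphi_s}$ in the coordinate $z$, and likewise for $V$. Taking absolute values gives the change of variables formula for $T_s$, as required.

Finally, by (1.10),
$$\frac{d}{ds}\bigl(J(\varphi_s)+J(\psi_s)\bigr)=\int\partial_s\varphi_s\,d\mu_{\varphi_s}+\int\partial_s\psi_s\,d\mu_{\psi_s}=0.\qquad∎$$

**Theorem 1.3.** *Let $\mu,\nu$ be probability measures of finite energy on $\mathbf S^2$. Then the supremum in (1.6) is attained for $\kappa=1$, and every maximizing pair $(\varphi,\psi)$ satisfies*
$$2\,\mathcal T_1(\mu,\nu)=E(\mu)+E(\nu)-\|\nabla(\varphi-u_\mu)\|^2-\|\nabla(\psi-u_\nu)\|^2.\tag{1.12}$$
*In particular,*
$$2\,\mathcal T_1(\mu,\nu)\le E(\mu)+E(\nu).\tag{1.13}$$
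*Equality holds in (1.13) if and only if $\mu=(1-\Delta\varphi)m$ and $\nu=(1-\Delta\psi)m$ for some conjugate pair. Thus $\mu$ belongs to an extremal pair exactly when $e^{-u_\mu}\in\mathcal C$, and its partner $\nu$ is then unique.*

*Proof.* By (1.2), measures of finite energy have no atoms, so Lemma 1.1 supplies a maximizing pair. Adding (1.5) for $(\varphi,\mu)$ and for $(\psi,\nu)$, and using (1.7), we obtain (1.12).

Equality in (1.13) forces $\varphi-u_\mu$ and $\psi-u_\nu$ to be constant, so $\mu=\mu_\varphi$ and $\nu=\mu_\psi$. Conversely, for any conjugate pair, (1.5) and (1.7) give
$$\mathcal T_1(\mu_\varphi,\mu_\psi)\ge\int\varphi\,d\mu_\varphi+\int\psi\,d\mu_\psi=\tfrac12E(\mu_\varphi)+\tfrac12E(\mu_\psi).$$
The last assertion follows from Lemma 1.2(i), since $\mu_\varphi$ determines $\varphi$ up to a constant. ∎

Every $\mu$ for which $u_\mu$ is small enough in $C^2$ belongs to an extremal pair. Indeed, by Taylor's theorem, $F=e^{-u_\mu}$ is then touched from below at $x$ by the nonnegative affine function $F(x)+\nabla F(x)\cdot p-\frac14(1-x\cdot p)$.

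When $\mu=m$, the optimal coupling is given by the map $T$ obtained from $\varphi$ as in (1.9). With $r(x)=d(x,T(x))$, formula (1.12) becomes
$$E(\nu)=\int\Bigl(\tan^2\frac r2-4\log\cos\frac r2\Bigr)dm+\|\nabla(\psi-u_\nu)\|^2.$$
This is an analogue, for the energy, of the entropy formula in [3, Lemma 1.2].

The logarithmic Hardy–Littlewood–Sobolev inequality [1], [4] states that $E(\mu)\le\operatorname{Ent}(\mu\mid m)$ on $\mathbf S^2$. Hence (1.13) implies the corresponding inequality with two entropies. It also gives finite bounds for singular measures such as arc length on a circle.

The theorem has the following form in the plane. Let $\Sigma(\mu)=\iint\log|z-z'|\,\mu(dz)\mu(dz')$.

**Corollary 1.4.** *Let $\mu,\nu$ be probability measures on $\mathbf C$ for which $\log(1+|z|)$ is integrable and $\Sigma(\mu),\Sigma(\nu)$ are finite. Then some coupling $\gamma$ of $\mu$ and $\nu$ satisfies*
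$$\iint\log|z-w|\,\gamma(dz\,dw)\ge\frac12\Sigma(\mu)+\frac12\Sigma(\nu)+\frac12.\tag{1.14}$$
*The last constant cannot be increased.*

*Proof.* Lift both measures to $\mathbf S^2$ by stereographic projection, and apply the antipodal map to the second. By (1.2), the first energy is $-2\Sigma(\mu)+2\int q\,d\mu-1$, and similarly for the second. Substituting these and (1.11) into (1.13) gives (1.14).

For sharpness, let $\mu$ be uniform on the unit circle, and let $\nu$ be rotation invariant with $\nu\{|w|\le r\}=r/(1+r)$. The logarithmic potential of $\nu$ is $\log(1+|w|)$, so $\Sigma(\nu)=\int\log(1+|w|)\,d\nu=1$, while $\Sigma(\mu)=0$. Since $|z-w|\le1+|w|$ on the support of any coupling, the left side of (1.14) is at most $1$, which is the value of the right side. ∎

For the product coupling, (1.14) without its last term is the classical positivity of the logarithmic energy of $\mu-\nu$.

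## 2. Green energy and curvature on compact manifolds

On a general surface the complex coordinates used above are not available. We join $-\psi$ to $\varphi$ by a path of functions instead, and find a functional that decreases along it.

Both sides of (1.4) scale in the same way when we rescale the metric and adjust $\kappa$ accordingly. We therefore take $\kappa\in\{0,1\}$ until the final theorem. Let $L(v)=\frac12c(2v)$, let $H$ be its Legendre transform, and let $a=H'$. For $\xi\ge0$ and $-1\le t\le1$ we define $S$ and $B$ by the following table.

| | $L(v)$ | $a(\xi)$ | $S(t,\xi)$ | $B(t,\xi)$ |
|---|---|---|---|---|
| $\kappa=0$ | $v^2/2$ | $\xi$ | $t\xi$ | $(1-t^2)\xi^2/2$ |
| $\kappa=1$ | $-\log\cos v$ | $\arctan\xi$ | $\dfrac{\sin ta}{\cos a}$ | $\dfrac{\cos ta}{\cos a}-1$ |

In both cases $B\ge0$ and
$$\partial_tS=a(1+\kappa B),\qquad\partial_tB=-aS,\qquad S(\pm1,\xi)=\pm\xi,\qquad B(\pm1,\xi)=0.\tag{2.1}$$
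A prime will denote $\partial/\partial\xi$. Let $P,R,N$ vanish at $\xi=0$ and satisfy
$$P'=S,\qquad R'=B/\xi,\qquad N'=aB.\tag{2.2}$$
The functions $H$, $P$, $R$, $S/\xi$, $B/\xi^2$ and $N/\xi^2$ are smooth and even in $\xi$. They are therefore smooth functions of a tangent vector of length $\xi$.

Let $M$ be a surface with Gauss curvature $K$, and let $f_t(x)$ be a function of $(t,x)$. We put
$$\xi=|\nabla f_t|,\qquad D=\det\operatorname{Hess}f_t,\qquad h=\partial_tf_t+H(\xi),$$
so $h$ is the defect in the Hamilton–Jacobi equation. We also put
$$I(t)=\int\bigl(f_t+P(t,\xi)+R(t,\xi)\Delta f_t\bigr)dm,\tag{2.3}$$
$$\Omega=1-\operatorname{div}\Bigl(\frac S\xi\nabla f_t\Bigr)-\frac{B'}{\xi}D+KB.\tag{2.4}$$
For smooth $f$, (2.1) gives $I(1)=J(f_1)$ and $I(-1)=-J(-f_{-1})$.

**Lemma 2.1.** *Let $M$ be a surface and $-1<t_0<t_1<1$. Suppose that $f$ is Lipschitz on $[t_0,t_1]\times M$ and that $\Delta f_t$ is uniformly bounded. Then*
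$$I(t_1)-I(t_0)=\int_{t_0}^{t_1}\!\!\int\bigl(\Omega h-(K-\kappa)N(t,\xi)\bigr)\,dm\,dt.\tag{2.5}$$
*If $K\ge\kappa$, then $\Omega\ge0$ almost everywhere on the set where $\Delta f_t=0$.*

*Proof.* First let $f$ be smooth in $x$, with all its spatial derivatives Lipschitz in $t$. Put
$$Y=(\Delta f)\nabla f-(\operatorname{Hess}f)\nabla f.$$
Bochner's formula gives $\operatorname{div}Y=2D-K\xi^2$. The Cayley–Hamilton theorem gives $(\operatorname{Hess}f)Y=D\nabla f$, so $Y\cdot\nabla\xi=D\xi$. Hence, for any smooth even function $Z(\xi)$ with $Z(0)=0$,
$$\operatorname{div}\Bigl(\frac Z{\xi^2}Y\Bigr)=\frac{Z'}{\xi}D-KZ.\tag{2.6}$$

The first variation of $\int R\,\Delta f\,dm$ with respect to $f$ is
$$\operatorname{div}\Bigl(\nabla R-\frac{R'}\xi(\Delta f)\nabla f\Bigr)=-\operatorname{div}\Bigl(\frac B{\xi^2}Y\Bigr).$$
So by (2.6), the first variation of the integral (2.3) is
$$1-\operatorname{div}\Bigl(\frac S\xi\nabla f+\frac B{\xi^2}Y\Bigr)=\Omega,$$
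and consequently
$$\frac{dI}{dt}=\int\bigl(\Omega h-\Omega H+\partial_tP+(\partial_tR)\Delta f\bigr)dm.\tag{2.7}$$
Here $\partial_tP$ and $\partial_tR$ are taken at fixed $\xi$.

Let $\lambda=\xi^{-2}\operatorname{Hess}f(\nabla f,\nabla f)$ where $\xi>0$, and let $\lambda=0$ elsewhere. We integrate by parts and use (2.6) with $Z=N$ to obtain
$$\int\Omega H\,dm=\int\Bigl(H+aS\lambda+\frac{aB}{\xi}D\Bigr)dm=\int(H+aS\lambda+KN)\,dm.$$
By (2.1) and (2.2), we have $\partial_tP=H+\kappa N$ and
$$\int(\partial_tR)\Delta f\,dm=-\int(\partial_tB)\lambda\,dm=\int aS\lambda\,dm.$$
Substituting these into (2.7) proves (2.5) for such $f$.

In general, $f_t$ is bounded in $W^{2,2}$, and we apply the preceding case to $e^{\delta\Delta}f_t$. As $\delta\to0$, these functions converge to $f_t$ in $W^{2,2}$ for each $t$, with a uniform bound. Their first derivatives in $t$ and $x$ remain bounded and converge in measure. Each term of (2.3) and (2.5) is a continuous function of $t$, $x$, $f$ and these first derivatives, multiplied by at most two entries of the Hessian. So every term converges, and (2.5) follows.

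Now suppose that $K\ge\kappa$. Where $\Delta f=0$ we have $D\le-\lambda^2$. If $\kappa=0$, then $\Omega=1-(1-t^2)D+KB\ge1$ at such points. The same holds for $\kappa=1$ where $\xi=0$.

If $\kappa=1$ and $\xi>0$, put $\tau=\tan(ta)/\tan a$. Differentiation gives
$$S'-\frac S\xi=(t-\tau)\cos a\cos ta,\qquad\frac{B'}\xi=(1-t\tau)\cos a\cos ta.$$
The numbers $t$ and $\tau$ lie in $[-1,1]$ and have the same sign, so $|t-\tau|\le1-t\tau\le1$. Since $1+KB\ge\cos ta/\cos a$, we conclude that
$$\frac{\Omega}{\cos a\cos ta}\ge\sec^2a-(t-\tau)\lambda+(1-t\tau)\lambda^2\ge(1-t\tau)(1-|\lambda|+\lambda^2)\ge0.\qquad∎$$

A conjugate pair need not be joined by a solution of the Hamilton–Jacobi equation with bounded Laplacian, since the forward and backward solutions can separate. We fill the gap between them with harmonic functions. The use of a double obstacle problem to regularize Kantorovich potentials is due to Gigli and Mosconi [8], and regular subsolutions were constructed by another method by Bernard [2]. Here we need to know that the harmonic filling is itself a subsolution.

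**Lemma 2.2.** *Let $M$ be a surface with $K\ge0$, and let $(\varphi,\psi)$ be a conjugate pair. There is a Lipschitz function $f$ on $[-1,1]\times M$ with $f_{-1}=-\psi$ and $f_1=\varphi$ such that, for some constant $C$,*
$$-\frac C{1-t}\le\Delta f_t\le\frac C{1+t}\qquad(-1<t<1).\tag{2.8}$$
*Moreover, $h\le0$ and $h\,\Delta f_t=0$ almost everywhere.*

*Proof.* Introduce the Hopf–Lax functions
$$f_t^+(x)=\min_y\Bigl\{-\psi(y)+(1+t)L\Bigl(\frac{d(x,y)}{1+t}\Bigr)\Bigr\},$$
$$f_t^-(x)=\max_y\Bigl\{\varphi(y)-(1-t)L\Bigl(\frac{d(x,y)}{1-t}\Bigr)\Bigr\}.$$
Let $\Lambda$ be a Lipschitz constant for $\varphi$ and $\psi$. At an optimal $y$, the argument $v$ of $L$ satisfies $dL/dv\le\Lambda$, so $v\le a(\Lambda)$. In particular, the infinite values of $L$ play no role when $\kappa=1$.

We use the standard properties of the Hopf–Lax formula; see [14, Chapter 22]. The functions $f^\pm$ extend to Lipschitz functions on $[-1,1]\times M$. They satisfy $\partial_tf^\pm+H(|\nabla f^\pm|)=0$ almost everywhere, and
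$$f^\pm_{t+s}(x)-f^\pm_t(y)\le sL(d(x,y)/s)\qquad(s>0).\tag{2.9}$$
Convexity of $L$ gives $f^-\le f^+$. By conjugacy, both functions equal $-\psi$ at $t=-1$, and both equal $\varphi$ at $t=1$.

Let $y$ be optimal for $f_t^+(x)$, let $y'$ be the midpoint of a minimizing geodesic from $y$ to $x$, and let $s=(1+t)/2$. The function $f^+_{t-s}(y')+sL(d(\cdot,y')/s)$ is smooth near $x$ and touches $f_t^+$ from above there. By Laplacian comparison and the bound on $v$, its Laplacian at $x$ is at most $C/(1+t)$. Likewise, $f_t^-$ is touched from below at each point by a smooth function whose Laplacian there is at least $-C/(1-t)$.

For $\varepsilon>0$ and $-1<t<1$, consider the equation
$$\Delta f_t^\varepsilon=\exp\frac{f_t^\varepsilon-f_t^+}{\varepsilon}-\exp\frac{f_t^--f_t^\varepsilon}{\varepsilon}.\tag{2.10}$$
The right side is strictly increasing in the unknown and Lipschitz in $x$. The constants $\min f_t^-$ and $\max f_t^+$ are a subsolution and a supersolution. Hence there is a unique solution $f_t^\varepsilon\in C^2(M)$.

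At a positive maximum of $f_t^\varepsilon-f_t^+$, the left side of (2.10) is at most $C/(1+t)$ and the second exponential is at most $1$. This observation and its counterpart for $f^-$ show that, everywhere on $M$,
$$\exp\frac{f_t^\varepsilon-f_t^+}{\varepsilon}\le1+\frac C{1+t},\qquad\exp\frac{f_t^--f_t^\varepsilon}{\varepsilon}\le1+\frac C{1-t}.\tag{2.11}$$

We next prove a comparison principle. Fix $t,t'\in(-1,1)$. Let $\omega:[0,\infty)\to[0,\infty]$ be continuous, nondecreasing, and locally Lipschitz where it is finite. We claim that if
$$f^\pm_{t'}(x)-f^\pm_t(y)\le\omega(d(x,y))\qquad(x,y\in M)\tag{2.12}$$
holds for both signs, then it also holds for $f^\varepsilon$.

Otherwise $f^\varepsilon_{t'}(x)-f^\varepsilon_t(y)-\omega(d(x,y))$ has a positive maximum at some $(x,y)$. For both signs we then have
$$(f^\varepsilon_{t'}-f^\pm_{t'})(x)>(f^\varepsilon_t-f^\pm_t)(y),$$
so (2.10) gives
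$$\Delta f^\varepsilon_{t'}(x)>\Delta f^\varepsilon_t(y).\tag{2.13}$$
If $x=y$, this is impossible because $f^\varepsilon_{t'}-f^\varepsilon_t$ has a maximum at $x$. If $x\ne y$, take a parallel orthonormal frame $e_1,e_2$ along a minimizing geodesic between them, with $e_1$ tangent to it. Since $K\ge0$, the second variation of length gives
$$d(\exp_xre_i,\exp_yre_i)\le d(x,y)+o(r^2).$$
By maximality,
$$f^\varepsilon_{t'}(\exp_xre_i)-f^\varepsilon_t(\exp_yre_i)\le f^\varepsilon_{t'}(x)-f^\varepsilon_t(y)+o(r^2).$$
Taking second derivatives at $r=0$ and summing over $i$ contradicts (2.13). This proves the claim.

The choice $\omega(r)=C(r+|t-t'|)$ shows that the $f^\varepsilon$ are uniformly Lipschitz. The choice $\omega(r)=sL(r/s)$ shows that they satisfy (2.9). Let $f$ be a uniform limit along a sequence $\varepsilon\to0$. By (2.10) and (2.11), we have $f^-\le f\le f^+$, which gives the values at $t=\pm1$, and we have (2.8) with a larger $C$.

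At a point where $f$ is differentiable, (2.9) gives $\partial_tf+\nabla f\cdot v\le L(|v|)$ for every tangent vector $v$, so $h\le0$. On the open set where $f^-<f<f^+$, the right side of (2.10) tends to zero locally uniformly, so $\Delta f_t=0$ there. Finally, two Lipschitz functions have the same differential almost everywhere on the set where they agree. Hence $h=0$ almost everywhere on $\{f=f^+\}\cup\{f=f^-\}$. ∎

In [3, Proposition 2.2], the Lichnérowicz integral appears as the second-order term of the entropy. In our problem the second-order terms cancel, and a weighted integral of the same type appears at order four. For $\eta\in C^\infty(M)$, in any dimension, let
$$\mathcal L(\eta)=\int|\nabla\eta|^2\Bigl(\|\operatorname{Hess}\eta\|_{HS}^2-(\Delta\eta)^2+\operatorname{Ric}(\nabla\eta,\nabla\eta)-\frac\kappa2|\nabla\eta|^2\Bigr)dm.$$

**Proposition 2.3.** *Let $M$ have any dimension, and let $\eta\in C^\infty(M)$. For small $\varepsilon>0$ there are probability measures $\mu_\varepsilon,\nu_\varepsilon$ with smooth positive densities, each of energy $\varepsilon^2\|\nabla\eta\|^2+O(\varepsilon^3)$, such that*
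$$2\,\mathcal T_\kappa(\mu_\varepsilon,\nu_\varepsilon)\ge E(\mu_\varepsilon)+E(\nu_\varepsilon)-\frac23\varepsilon^4\mathcal L(\eta)+O(\varepsilon^5).\tag{2.14}$$

*Proof.* For small $\varepsilon$, the method of characteristics gives a smooth solution of $\partial_tf+H(|\nabla f|)=0$ on $[-1,1]\times M$ with $f_0=\varepsilon\eta$. It satisfies $f_t=\varepsilon\eta+O(\varepsilon^2)$ in $C^2$. Put
$$\varphi=f_1,\qquad\psi=-f_{-1},\qquad\mu_\varepsilon=(1-\Delta\varphi)m,\qquad\nu_\varepsilon=(1-\Delta\psi)m.$$
These measures have positive densities and the stated energies. Integrating along a minimizing geodesic and using Young's inequality gives $\varphi(x)+\psi(y)\le2L(d(x,y)/2)=c(d(x,y))$. So by (1.5),
$$2\,\mathcal T_\kappa(\mu_\varepsilon,\nu_\varepsilon)\ge E(\mu_\varepsilon)+E(\nu_\varepsilon)+2J(\varphi)+2J(\psi).\tag{2.15}$$

Let $Q(t)=\|\nabla f_t\|^2$. Since $H(\xi)=\xi^2/2-\kappa\xi^4/12+O(\xi^6)$, we have
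$$\begin{aligned}J(\varphi)+J(\psi)&=\frac{Q(1)+Q(-1)}2-\int_{-1}^1\!\int H(|\nabla f_t|)\,dm\,dt\\&=\frac14\int_{-1}^1(1-t^2)\,\ddot Q(t)\,dt+\frac{\kappa\varepsilon^4}6\int|\nabla\eta|^4dm+O(\varepsilon^5).\end{aligned}$$
The characteristics are geodesics with velocity field $v=a(\xi)\nabla f_t/\xi$, and $\xi$ is constant along each of them. Differentiating the Jacobian of their flow twice, by Jacobi's equation, gives
$$\ddot Q(t)=\int\xi^2\Bigl((\operatorname{div}v)^2-\operatorname{trace}\bigl((\nabla v)^2\bigr)-\operatorname{Ric}(v,v)\Bigr)dm.$$
Since $v=\varepsilon\nabla\eta+O(\varepsilon^2)$ in $C^1$, we obtain $J(\varphi)+J(\psi)=-\varepsilon^4\mathcal L(\eta)/3+O(\varepsilon^5)$. Now (2.15) gives (2.14). ∎

We can now prove the characterization. Lower bounds on Ricci curvature are characterized in [12] by displacement convexity of entropy and by contraction of the heat flow. The condition below involves only the cost between two measures and their energies, and it also detects the dimension. We do not treat negative $\kappa$, since Lemma 2.2 uses $K\ge0$.

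**Theorem 2.4.** *Let $M$ be a connected, compact and smooth Riemannian manifold without boundary, of dimension $n\ge2$, and let $\kappa\ge0$. The following are equivalent:*

(i) *$n=2$ and the Gauss curvature satisfies $K\ge\kappa$;*

(ii) *$2\,\mathcal T_\kappa(\mu,\nu)\le E(\mu)+E(\nu)$ for all probability measures $\mu,\nu$ on $M$.*

*When these hold, the factor $2$ cannot be increased. If also $K>\kappa$ everywhere, then the only pair of finite energy that gives equality is $\mu=\nu=m$. In particular, the inequality*
$$W_2(\mu,\nu)^2\le2E(\mu)+2E(\nu)\tag{2.16}$$
*holds for all $\mu,\nu$ if and only if $M$ is a surface of nonnegative curvature, and its constant is then sharp.*

*Proof.* By scaling, we may take $\kappa\in\{0,1\}$.

Assume (i). Let $(\varphi,\psi)$ be a conjugate pair and take $f$ from Lemma 2.2. Almost everywhere, either $h=0$, or else $h<0$ and $\Delta f_t=0$. So $\Omega h\le0$ by Lemma 2.1, and
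$$I(t_1)-I(t_0)\le-\int_{t_0}^{t_1}\!\!\int(K-\kappa)N\,dm\,dt\qquad(-1<t_0<t_1<1).$$

Since $\Delta f_t$ has mean zero, (2.8) shows that $\int|\Delta f_t|\,dm\le2C$ for all $t\in(-1,1)$. As $t\to\pm1$, we have $R\to0$ and $P\to\pm\xi^2/2$, uniformly for bounded $\xi$. Also $f_t\to f_{\pm1}$ uniformly. Lower semicontinuity of the Dirichlet integral therefore gives
$$\liminf_{t\to1}I(t)\ge J(\varphi),\qquad\limsup_{t\to-1}I(t)\le-J(\psi).$$
Hence
$$J(\varphi)+J(\psi)\le-\int_{-1}^1\!\int(K-\kappa)\,N(t,|\nabla f_t|)\,dm\,dt\le0.\tag{2.17}$$
For measures of finite energy, (ii) now follows from (1.5) and (1.6). For other measures there is nothing to prove.

Suppose in addition that $K>\kappa$ everywhere, and that equality holds in (ii) with finite energies. Then $c(\operatorname{diam}M)<\infty$, by the Bonnet–Myers theorem when $\kappa=1$, so the supremum in (1.6) is attained. For a maximizing pair, (1.5) and (2.17) force $\nabla\varphi=\nabla u_\mu$, $\nabla\psi=\nabla u_\nu$ and $N(t,|\nabla f_t|)=0$ almost everywhere. But $N(t,\xi)>0$ when $|t|<1$ and $\xi>0$. Hence each $f_t$ is constant, so $\varphi$ and $\psi$ are constant and $\mu=\nu=m$.

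Proposition 2.3, applied to any nonconstant $\eta$, shows that the factor $2$ cannot be increased.

Conversely, assume (ii). By Proposition 2.3, $\mathcal L(\eta)\ge0$ for every smooth $\eta$. Choose a nonconstant smooth function $\zeta$ on $[0,\infty)$ whose derivative $b$ has compact support in $(1,2)$. Fix $x_0\in M$ and put $\eta_\delta(x)=\delta\,\zeta(d(x,x_0)/\delta)$ for small $\delta>0$. Computing in normal coordinates, we find that as $\delta\to0$ the quantity $\delta^{2-n}\mathcal L(\eta_\delta)$ tends to a positive multiple of
$$-\int_0^\infty b^2\Bigl(2(n-1)\frac br\frac{db}{dr}+(n-1)(n-2)\frac{b^2}{r^2}\Bigr)r^{n-1}dr=-\frac{(n-1)(n-2)}2\int_0^\infty b^4r^{n-3}dr.$$
This is negative for $n\ge3$, so $n=2$.

On a surface, $\|\operatorname{Hess}\eta\|_{HS}^2-(\Delta\eta)^2=-2\det\operatorname{Hess}\eta$. Also, (2.6) with $Z=\xi^4$ gives
$$4\int|\nabla\eta|^2\det\operatorname{Hess}\eta\,dm=\int K|\nabla\eta|^4dm.$$
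Therefore
$$\mathcal L(\eta)=\frac12\int(K-\kappa)|\nabla\eta|^4dm.$$
If $K<\kappa$ at some point, then a nonconstant $\eta$ supported near that point makes this negative. Hence $K\ge\kappa$, which is (i).

Inequality (2.16) is the case $\kappa=0$. ∎
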